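\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{thm}{Theorem}[section]
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title{Lower Bounds for the Shannon Capacity of Odd Cycles without a Computer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An independent set of size $M$ in the strong power $G^d$ shows that the
Shannon capacity $c(G)$ is at least $M^{1/d}$. Mathew and \"{O}sterg\r{a}rd
proved by computer search that $\alpha(C_7^5)\geq 350$,
$\alpha(C_{11}^4)\geq 748$, $\alpha(C_{13}^4)\geq 1534$ and
$\alpha(C_{15}^3)\geq 381$. We give a short proof of all four bounds that can
be checked by hand. Deleting a few words from a linear code and rounding the
others, we obtain $\alpha(C_7^5)\geq 357$, $\alpha(C_{11}^4)\geq 749$,
$\alpha(C_{13}^4)\geq 1547$ and $\alpha(C_{15}^3)\geq 382$, and hence
$c(C_7)>3.2399$ and $c(C_{15})>7.2558$. For $C_{13}^4$, the best earlier bound
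known to us is $1535$. The other bounds are not records.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When the edges of a graph $G$ record which symbols a noisy channel may
confuse, the error-free codes of length $d$ are the independent sets of the
strong power $G^d$. Their growth rate
$$c(G)=\sup_{d\geq 1}\alpha(G^d)^{1/d},$$
with $\alpha$ denoting the independence number, is the \emph{Shannon capacity}
of $G$~\cite{S56}. Lov\'{a}sz~\cite{L79} proved that $c(C_5)=\sqrt5$, and only
bounds are known for the longer odd cycles $C_p$.

Write $|x|_p$ for the distance from $x$ to the nearest multiple of $p$. A
subset of $\Z_p^d$ is independent in $C_p^d$ when any two of its words $s,s'$
satisfy $|s_i-s'_i|_p\geq2$ for some $i$. Such a set is a packing of cubes of
side $2$ in a torus of width $p$, the point of view taken by Baumert
\textit{et al.}~\cite{B71}. Mathew and \"{O}sterg\r{a}rd~\cite{MO} showed that
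\begin{equation}
\label{eq:mo}
\alpha(C_7^5)\geq 350,\quad \alpha(C_{11}^4)\geq 748,\quad
\alpha(C_{13}^4)\geq 1534,\quad \alpha(C_{15}^3)\geq 381,
\end{equation}
so that $c(C_7)\geq350^{1/5}$ and $c(C_{15})\geq381^{1/3}$. Their proof is a
list of $363$ orbit representatives, found by a stochastic search of over two
CPU-years.

Larger packings are known. Polak and Schrijver~\cite{PS} obtained
$\alpha(C_7^5)\geq367$ by rounding a linear code over $\Z_{382}$ and repairing
the result by computer. De Boer, Buys and Zuiddam~\cite{dBBZ} developed this
strategy further, and Buys, Polak and Zuiddam~\cite{BPZ} constructed a general
family of such codes from lattices. The bound $\alpha(C_{15}^3)\geq382$ is due
to Codenotti, Gerace and Resta~\cite{CGR}. Using searches run by a language
model, Itty \textit{et al.}~\cite{IRCR} raised the last three numbers in
(\ref{eq:mo}) to $766$, $1535$ and $383$. Better capacity bounds come from
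higher powers; see~\cite{IRCR,BPZ26,T26}. For the first three inequalities in
(\ref{eq:mo}), every earlier proof that we know relies on a set produced and
checked by computer.

In the present work we also round linear codes, but no repair is needed. One
elementary theorem tells us in advance which words to delete, and it leaves
enough choice for a single deleted word to serve several coordinates. The four
codes lose at most $25$, $27$, $6$ and $1$ words. This proves (\ref{eq:mo}) with
strict inequalities, and the proof uses none of the results cited above.

Section~\ref{sec:round} contains the rounding theorem, and
Section~\ref{sec:codes} the codes. The deleted words are counted in
Section~\ref{sec:results}. The Appendix, which the proof does not need, spells
out the packing of size $1547$.

\section{Rounding Codes to Independent Sets}
\label{sec:round}

The map $x\mapsto\lfloor px/N\rfloor$ from $\Z_N$ to $\Z_p$ takes points at
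distance at least $q$ to points at distance at least $k$, provided that
$e=kN-pq\leq0$; see Bondy and Hell~\cite{BH}. It is also known that removing a
point of $\Z_N$ allows a smaller ratio $p/k$; see~\cite[Chapter 6]{HN}
and~\cite[Section 3.1]{dBBZ}. We need a version of this idea in which $e$
points are removed and there is some freedom in choosing them.

A \emph{linear code} is a subgroup of $\Z_N^d$. The \emph{width} of a finite set
$R$ of integers is $\max R-\min R$.

\begin{thm}
\label{thm:round}
Let $N,p,g$ and $q_i,k_i$ $(1\leq i\leq d)$ be positive integers with
$\gcd(N,p)=1$, $2q_i+g\leq N$ and $e_i=k_iN-pq_i>0$. Let $K\subseteq\Z_N^d$ be
a linear code in which every nonzero word $v$ has a coordinate $i$ with
\begin{equation}
\label{eq:sep}
|v_i|_N=q_i\quad\mbox{or}\quad |v_i|_N\geq q_i+g.
\end{equation}
For each $i$, let $R_i\subset\Z$ be a complete residue system modulo $e_i$ of
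width less than $e_i+pg$. Call $u\in K$ \emph{marked} if $u_i\in R_i\pmod N$
for some $i$, and let $M$ be the number of unmarked words. Then there are $M$
words in $\Z_p^d$, any two of which, $s$ and $s'$, satisfy
$|s_i-s'_i|_p\geq k_i$ for some $i$.
\end{thm}

In three of our four applications $g=1$, and then (\ref{eq:sep}) just says
$|v_i|_N\geq q_i$.

\begin{proof}
Fix a coordinate and omit its index. Put
$$H=R+\{0,e,2e,\ldots\},\qquad F(x)=\max\{m\in\Z: px-mN\in H\}\quad(x\in\Z).$$
The set $H$ is bounded below and contains every integer greater than
$\max R-e$. Hence $F$ is well defined and, by the bound on the width, $H$ is
closed under adding any integer that is at least $pg$. Since $F(x+N)=F(x)+p$,
the function $F$ induces a map $\Z_N\to\Z_p$.

Suppose that $px\notin R\pmod N$. Then $h=px-F(x)N$ lies in $H\setminus R$, so
$h-e\in H$. If $\delta=q$ or $\delta\geq q+g$, it follows that
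$$p(x+\delta)-(F(x)+k)N=(h-e)+p(\delta-q)\in H,$$
and so
\begin{equation}
\label{eq:step}
F(x+\delta)\geq F(x)+k.
\end{equation}

Multiplication by $p$ permutes $K$, so there are $M$ words $v\in K$ for which
$pv$ is unmarked. Send each of them to $(F_1(v_1),\ldots,F_d(v_d))$. Given two
such words, choose a coordinate in which their difference satisfies
(\ref{eq:sep}). Their entries there can be written as $x$ and $x+\delta$, where
each of $\delta$ and $N-\delta$ equals $q$ or is at least $q+g$. Two
applications of (\ref{eq:step}) give
$$F(x)+k\leq F(x+\delta)\leq F(x+N)-k=F(x)+p-k.$$
The two images are therefore at distance at least $k$ in this coordinate. In
particular, they are distinct.
\end{proof}

\section{Four Linear Codes}
\label{sec:codes}

We verify (\ref{eq:sep}) in the same way for every code. The words satisfy
congruences with small coefficients. For a word with small entries the
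quotients in these congruences can only be $0$ or $\pm1$, and we solve for the
word in terms of the quotients.

Up to the signs of the coordinates, the first code is that of Polak and
Schrijver~\cite[Proposition 2.1]{PS}, who verified its distance with a table.
Modulo $382$, the powers of $-7$ are $1,-7,49,39,109$, and $(-7)^5=1$. Let
$$K_7=\{t(1,-7,49,39,109):t\in\Z_{382}\}.$$
Its $382$ words satisfy $v_{i+1}=-7v_i$, with indices modulo $5$, and each word
is determined by any one of its entries.

\begin{thm}[\cite{PS}]
\label{thm:seven}
Every nonzero $v\in K_7$ has an entry with $|v_i|_{382}\geq108$.
\end{thm}

\begin{proof}
Suppose that $v\neq0$ is represented by integers with all $|v_i|\leq107$. Since
$3+7-49+39=0$, there are integers $n_i$ with
$$3v_i-v_{i+1}-v_{i+2}+v_{i+3}=382n_i,$$
and $|n_i|\leq1$ because $6\cdot107<2\cdot382$. Substitution shows that
$$v_i=109n_i+39n_{i+1}+49n_{i+2}-7n_{i+3}+n_{i+4}.$$
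We never have $n_i=n_{i+2}\neq0$, as this would give $|v_i|\geq111$. Signs
cannot alternate around a cycle of length $5$, so some $i$ has $n_i\neq0$ and
$n_{i+2}=0$. After a cyclic shift and a change of sign, $n_0=1$ and $n_2=0$.
Then $n_3\neq1$, so $v_0\geq108+39n_1$, which forces $n_1=-1$. Now neither
$n_3$ nor $n_4$ equals $-1$. Thus $n_3=0$ and $v_1=-108-7n_4\leq-108$, a
contradiction.
\end{proof}

The second code is a rescaled form of the lattice
in~\cite[Theorem 1.7]{BPZ} with parameters $n=s=4$ and $k=b=r=1$. Let $K_{11}$
consist of the words of $\Z_{194}^4$ that have an even sum and satisfy
\begin{equation}
\label{eq:ratio}
3v_i\equiv2v_{i+1}\pmod{97}
\end{equation}
for $i=1,2,3$. Reduction modulo $97$ divides $K_{11}$ into $97$
\emph{classes}, and any one entry of a word determines its class. A class has
one word for each of the $8$ parity patterns with even sum, so $|K_{11}|=776$.

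\begin{thm}
\label{thm:eleven}
Every nonzero $v\in K_{11}$ has an entry with $|v_i|_{194}=35$ or
$|v_i|_{194}\geq39$.
\end{thm}

\begin{proof}
Suppose that $v\neq0$ is represented by integers with all $|v_i|\leq38$, and
extend it by $v_{i+4}=-v_i$. As $3^4+2^4=97$, the congruence (\ref{eq:ratio})
holds for all $i\in\Z$. Write $3v_i-2v_{i+1}=97n_i$. Then $|n_i|\leq1$,
$n_{i+4}=-n_i$, and
$$v_i=27n_i+18n_{i+1}+12n_{i+2}+8n_{i+3}.$$
Since $n_i\equiv v_i\pmod2$, the number of nonzero terms in a window
$(n_i,\ldots,n_{i+3})$ is two or four, and it does not depend on $i$.

If it is two, a period of length $8$ has two terms $+1$, at cyclic distance
$1$, $2$ or $3$. Some window is then $(1,1,0,0)$, $(1,0,1,0)$ or $(1,0,0,1)$,
giving $v_i=45$, $39$ or $35$. If it is four, the relation $n_{i+4}=-n_i$
prevents the signs from being constant or alternating, and so
$(n_{i-1},n_i,n_{i+1})=(-1,1,1)$ for some $i$. The window at $i$ is
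$(1,1,\pm1,1)$, giving $v_i=65$ or $41$. Of these five values only $35$ is at
most $38$.
\end{proof}

We describe the last two codes by integer matrices with $AB=BA=NI$, as
in~\cite[Lemma 2.1]{BPZ}:
\begin{align*}
K_{13}:\quad N&=125,&
A&=\begin{pmatrix}19&-7&-4\\2&19&-7\\7&4&38\end{pmatrix},&
B&=\begin{pmatrix}6&2&1\\-1&6&1\\-1&-1&3\end{pmatrix};\\
K_{15}:\quad N&=383,&
A&=\begin{pmatrix}51&-16&-5\\5&51&-8\\16&10&51\end{pmatrix},&
B&=\begin{pmatrix}7&2&1\\-1&7&1\\-2&-2&7\end{pmatrix}.
\end{align*}
In both cases the code is $A\Z^3/N\Z^3$, which has $\det B=N$ words. The
entries in the first column of $A$ are coprime to $N$. This column therefore
generates the code, and each word is determined by any one of its entries.

\begin{thm}
\label{thm:three}
In each of $K_{13}$ and $K_{15}$, every nonzero word $v$ has an entry with
$|v_i|_N\geq A_{ii}$.
\end{thm}

\begin{proof}
Suppose that $v=An$, where $0\neq n\in\Z^3$ and $|v_i|\leq A_{ii}-1$ for all
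$i$. The entries of $Bv=Nn$ have absolute value at most $181$ for $K_{13}$ and
at most $550$ for $K_{15}$, so $|n_i|\leq1$. We may assume that the first
nonzero entry of $n$ is $1$. If $n=(1,-1,1)$, then $v_1$ is $22$ or $62$
respectively, which exceeds $A_{11}$. Otherwise let $i$ be the last index with
$n_i=1$, so that $n_j\geq0$ for $j<i$ and $n_j\leq0$ for $j>i$. Since $A$ is
positive below the diagonal and negative above it, $v_i\geq A_{ii}$, again a
contradiction.
\end{proof}

\section{Results}
\label{sec:results}

It remains to choose the sets $R_i$ so that few words are marked.

\begin{thm}
\label{thm:main}
We have $\alpha(C_7^5)\geq357$, $\alpha(C_{11}^4)\geq749$,
$\alpha(C_{13}^4)\geq1547$ and $\alpha(C_{15}^3)\geq382$. Consequently,
$c(C_7)\geq357^{1/5}>3.2399$ and $c(C_{15})\geq382^{1/3}>7.2558$.
\end{thm}

\begin{proof}
We apply Theorem~\ref{thm:round} to $K_p$, with $g=1$ and all $k_i=2$ unless
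stated otherwise. Condition (\ref{eq:sep}) is supplied by
Theorems~\ref{thm:seven}--\ref{thm:three}.

\medskip\noindent
\emph{The case $p=7$.} Here $q_i=108$ and $e_i=2\cdot382-7\cdot108=8$. In every
coordinate take
$$R_i=\{47,48,49,50,51\}\cup\{46,53,60\},$$
a complete residue system modulo $8$ of width $14<8+7$. Multiplication by $-7$
modulo $382$ sends $47\mapsto53$ and $48\mapsto46\mapsto60$, so a word
containing $46$, $53$ or $60$ also contains $47$ or $48$. Every marked word
thus has one of the five values $47,\ldots,51$ in one of five positions. At
least $382-25=357$ words are unmarked.

\medskip\noindent
\emph{The case $p=11$.} Here $q_i=35$, $g=4$ and $e_i=2\cdot194-11\cdot35=3$.
Let $R_i$ consist of the three bold entries in column $i$ of the array
$$
\begin{array}{rrrr}
\mathbf{0}&\mathbf{0}&\mathbf{0}&\mathbf{0}\\
-21&\mathbf{17}&\mathbf{-23}&\mathbf{14}\\
\mathbf{17}&\mathbf{-23}&\mathbf{14}&21\\
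\mathbf{-23}&14&21&\mathbf{-17}
\end{array}
$$
Each $R_i$ is a complete residue system modulo $3$ of width at most
$40<3+44$. The rows satisfy (\ref{eq:ratio}), so they represent four classes of
$K_{11}$, and these classes contain all the marked words. A word in one of them
is unmarked exactly when its parity differs from that of the row at every bold
position. Since the sum must be even, the four classes have $1$, $1$, $1$ and
$2$ unmarked words. In all, $776-32+5=749$ words are unmarked.

\medskip\noindent
\emph{The case $p=13$.} Take $(q_i)=(19,19,38)$ and $(k_i)=(2,2,4)$, so that
$(e_i)=(3,3,6)$. The sets
$$R_1=\{0,\pm7\},\qquad R_2=\{0,\pm2\},\qquad R_3=\{0,3,\pm4,\pm7\}$$
are complete residue systems for these moduli, of width at most $14<3+13$. Let
$a=(19,2,7)$ and $b=(-7,19,4)$ be the first two columns of $A$. The six words
$$0,\quad\pm a,\quad\pm b,\quad a-b=(26,-17,3)$$
take every value of $R_i$ in coordinate $i$, for each $i$, so no other word is
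marked. We obtain a set $S\subseteq\Z_{13}^3$ of $119$ words, any two of which
are at distance at least $2$ in one of the first two coordinates or at least
$4$ in the third. Put
$$T=\{(x,y,z,w)\in\Z_{13}^4:(x,y,2z+w)\in S\}.$$
If two words of $T$ are at distance at most $1$ in every coordinate, their
images in $S$ are at distances at most $1,1,3$, and hence coincide. The map
$(z,w)\mapsto2z+w$ vanishes on $\{0,\pm1\}^2$ only at $(0,0)$, so the two words
coincide as well. Thus $T$ is independent, and $|T|=13\cdot119=1547$.

\medskip\noindent
\emph{The case $p=15$.} Here $q_i=51$ and $e_i=2\cdot383-15\cdot51=1$. With
$R_i=\{0\}$ only the zero word is marked, and $382$ words remain.
\end{proof}

The passage from $S$ to $T$ is not new. Up to equivalence, it imposes the
translation symmetry $(0,1,0,2)$ that Mathew and \"{O}sterg\r{a}rd prescribed
for their packing of size $1534$, and a similar linear preimage is used
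in~\cite{IRCR}. Table~\ref{tab:bounds} compares the bounds.

\begin{table}[htbp]
\centering
\caption{Lower bounds on $\alpha(C_p^d)$}
\label{tab:bounds}
\medskip
\begin{tabular}{cccc}\hline
Graph&Bound in \cite{MO}&Theorem~\ref{thm:main}&Best earlier bound known to us\\\hline
$C_7^5$&$350$&$357$&$367^a$\\
$C_{11}^4$&$748$&$749$&$766^b$\\
$C_{13}^4$&$1534$&$\mathbf{1547}$&$1535^b$\\
$C_{15}^3$&$381$&$382$&$383^b$\\\hline
\end{tabular}

\medskip
Key: $^a$ Polak and Schrijver~\cite{PS};\quad $^b$ Itty \textit{et al.}~\cite{IRCR}.
\end{table}

\section*{Appendix}
\begin{small}

\subsection*{$\alpha(C_{13}^4)\geq1547$:}
The code $K_{13}$ consists of the words $t(-33,36,1)$ with $t\in\Z_{125}$. Omit
those with $t\in\{0,39,58,67,86,106\}$ and reduce all entries to the range
$0,\ldots,124$. The map $F_i$ sends $x$ to the largest $m$ whose threshold in
row $i$ below is at most $x$.
$$
\begin{array}{c|*{13}{r}}
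m&0&1&2&3&4&5&6&7&8&9&10&11&12\\\hline
i=1&0&10&20&29&39&48&59&67&78&86&97&106&116\\
i=2&0&10&20&29&39&49&58&68&77&87&96&106&116\\
i=3&0&10&20&29&39&48&58&67&78&86&97&106&116
\end{array}
$$
The $119$ rounded words form $S$. The packing consists of the words
$(s_1,s_2,z,s_3-2z)$ with $s\in S$ and $z\in\Z_{13}$.

\end{small}
\end{document}
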